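# Sharp Attack Frequency and Duration Limits for High-Gain Consensus-Based Nash Equilibrium Seeking

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper studies how much Denial-of-Service (DoS) consensus-based gradient play can tolerate when its consensus gains are large. The game has $N$ players and an $\varepsilon$-strongly monotone, $\iota$-Lipschitz pseudo-gradient, with $\iota>\varepsilon$. The network is a strongly connected digraph with balanced nominal weights. The attacker jams directed links, and every new jammed set counts as one attack. Let $\tau$ and $s$ be the mean attack length and mean quiet time specified by the frequency and duration bounds. Under a condition on the weights used during attacks, the Nash equilibrium (NE) is reached exponentially if
$$\varepsilon\sinh(\varepsilon\tau/2+\varepsilon s/N)>\iota\sinh(\varepsilon\tau/2).$$
The weight condition holds on directed cycles, on every digraph whose surviving weights are rebalanced, and on every digraph with unit surviving weights when $\varepsilon\tau\le\ln(2-2\varepsilon/\iota)$. If the inequality is strictly reversed and $s\ge\pi N/(2\sqrt{\iota^2-\varepsilon^2})$, an open-loop attack causes divergence on a quadratic game, for every digraph and any positive surviving weights. Where both results apply, they give the exact worst-case rate. Without a frequency bound, the algorithm that simply drops jammed links tolerates an attacked time fraction of $(2+o(1))\varepsilon/(N\iota)$ as $\iota/\varepsilon\to\infty$, and no more.

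**Index Terms**—NE seeking, DoS attack, directed graph, worst-case rate, lower bound.

## I. Introduction

In distributed NE seeking, each player minimizes a cost that depends on actions it cannot observe. A standard solution is consensus-based gradient play [2]. Every player keeps an estimate of the whole action profile, averages it with those of its neighbors, and moves its own component against its partial gradient. Since the estimates travel over a network, one needs to know how often and for how long its links may be jammed.

*Literature review:* DoS attacks are commonly constrained through their average frequency and duration [3], following the average dwell-time method [4]. Feng and Hu [1] applied this model to consensus-based gradient play on digraphs. They proved exponential convergence when the frequency $1/T_f$ and the attacked time fraction $1/T_a$ are both small. Their conditions require $T_a>1+Nq$, where $q=\iota/\varepsilon$, however rare the attacks are. Other sufficient conditions cover aggregative games [5], double-integrator players with delays [6], and leader-following estimators with intermittent communication [7]. The scheme of [8], a different algorithm with quantized messages, withstands attacks up to the point where every transmission can be denied. Gradient play has also been analyzed on time-varying balanced networks [9] and fixed unbalanced networks [10], and switching unbalanced graphs are known to cause difficulties in subnetwork zero-sum games [11]. To our knowledge, no earlier frequency–duration condition for consensus-based gradient play comes with a matching attack. *The objective of this paper is to find how far the conditions of [1] can be relaxed.*

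The contributions are as follows. All of them concern sufficiently large gains.

1. We compute the largest amplification that one attack can cause. Under the weight condition (10), this gives an explicit convergence rate (Theorem 1). On every digraph, any attacked fraction below one is tolerated if the jammed set changes rarely enough.
2. If weights are not raised during attacks, $T_a>N(q+1)/2-1$ suffices with no frequency bound (Theorem 2). This covers the algorithm of [1] and, for large $q$, essentially doubles its guaranteed tolerance.
3. When the mean quiet time is not too short, we construct an attack that attains the rate in item 1 (Theorem 3). It also shows that the leading term $Nq/2$ in item 2 is optimal (Corollary 2).

The lower bounds concern this family of algorithms, not all NE seeking methods.

Section II collects preliminaries and Section III formulates the problem. Section IV contains the results and proofs. Section V evaluates the bounds on an example, and Section VI concludes.

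## II. Preliminaries

### A. Notation

The Euclidean norm and its induced matrix norm are written $\|\cdot\|$. The counterclockwise rotation of $\mathbb R^2$ by $\varphi$ is $R(\varphi)$, and $Q=R(\pi/2)$. A stochastic matrix is a nonnegative matrix with unit row sums.

### B. Monotone Maps

A map $F$ is $\varepsilon$-strongly monotone if $\langle x-y,F(x)-F(y)\rangle\ge\varepsilon\|x-y\|^2$ for all $x,y$. It is $\iota$-Lipschitz if $\|F(x)-F(y)\|\le\iota\|x-y\|$ for all $x,y$.

### C. Graph Theory

Let $\mathcal G$ be a digraph with nodes $1,\dots,N$, where $N\ge2$, and link set $\mathcal E$ without loops. The weight $a_{ij}$ is positive if $(j,i)\in\mathcal E$, meaning that $i$ receives from $j$, and is zero otherwise. Write $A=[a_{ij}]$. The Laplacian is $\operatorname{diag}(A1_N)-A$.

**Assumption 1:** $\mathcal G$ is strongly connected, and $\sum_ja_{ij}=\sum_ja_{ji}$ for every $i$.

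Any strongly connected digraph can be balanced by multiplying its rows by the entries of a positive left null vector of its Laplacian, as in [1].

A *closed class* of a digraph is a strongly connected component that receives no link from outside. We use the following standard fact on finite Markov chains [12].

**Lemma 1:** Let $M$ be the Laplacian of any weighted digraph. Each closed class $S$ carries a unique probability vector $\omega^S$, positive on $S$ and zero elsewhere, with $(\omega^S)^TM=0$. The matrix $e^{-Mt}$ is stochastic and converges exponentially to a matrix $\Pi$. Row $i$ of $\Pi$ is a convex combination $\sum_Sc_{iS}(\omega^S)^T$, with $c_{iS}=1$ for $i\in S$.

## III. Problem Formulation

### A. Non-cooperative Game over Networks

Player $i$ chooses $x_i\in\mathbb R^{n_i}$ to minimize a differentiable cost $J_i(x)$. The pseudo-gradient is $F(x)=\operatorname{col}(\nabla_1J_1(x),\dots,\nabla_NJ_N(x))$.

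**Assumption 2:** $F$ is $\varepsilon$-strongly monotone and $\iota$-Lipschitz, with $0<\varepsilon<\iota$.

The game then has a unique NE $x^*$, the zero of $F$. We translate coordinates so that $x^*=0$, and put
$$q=\iota/\varepsilon,\qquad b=\sqrt{\iota^2-\varepsilon^2},\qquad \beta=b/\varepsilon,\qquad \nu=(\iota-\varepsilon)/2 .$$
Let $P_i$ be the orthogonal projection onto the coordinates of player $i$. This player holds an estimate $\mathbf x^i$ of the whole profile, whose $i$th block is its action, and runs
$$\dot{\mathbf x}^i=-P_iF(\mathbf x^i)+\sum_jw_{ij}(t)(\mathbf x^j-\mathbf x^i).\tag{1}$$
We measure the error by $V(t)=\max_i\|\mathbf x^i(t)\|$.

### B. DoS Attack Model

The jammed set $\Psi(t)\subseteq\mathcal E$ is piecewise constant. Time $t$ is *quiet* if $\Psi(t)=\emptyset$ and *attacked* otherwise. The weights are
$$w_{ij}(t)=\begin{cases}\kappa a_{ij},&\Psi(t)=\emptyset,\\ \gamma a^{\Psi(t)}_{ij},&\Psi(t)\ne\emptyset,\end{cases}\tag{2}$$
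where $\kappa,\gamma>0$ are gains. The designer fixes the numbers $a^\Psi_{ij}$, which are positive on $\mathcal E\setminus\Psi$ and zero elsewhere. Three rules are of interest.

- *Dropping:* surviving links keep their weights, and $\gamma=\kappa$. No coordination is needed.
- *Unit weights:* $a^\Psi_{ij}=1$ on surviving links. The algorithm of [1] uses this rule with $\gamma=1$.
- *Rebalancing:* the weights are balanced within each closed class of the surviving digraph.

An *attack* is a maximal interval on which $\Psi$ is constant and nonempty. Let $N_a(t_0,t)$ be the number of attacks that meet $[t_0,t)$, and let $|\Xi_a(t_0,t)|$ be the attacked time in that interval.

**Definition 1** (Attack Frequency): The frequency is at most $1/T_f$ if, for some $N_0$ and all $t>t_0$,
$$N_a(t_0,t)\le N_0+(t-t_0)/T_f.\tag{3}$$

**Definition 2** (Attack Duration): The attacked fraction is at most $1/T_a<1$ if, for some $T_0$ and all $t>t_0$,
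$$|\Xi_a(t_0,t)|\le T_0+(t-t_0)/T_a.\tag{4}$$

An attacker who exhausts both budgets has mean attack length $\tau$ and mean quiet time $s$, where
$$\tau=T_f/T_a,\qquad s=T_f-\tau .$$

**Remark 1:** Two conventions of [1] need comment. First, its proof counts a connected stretch of attacked time as one attack, even if the targets change. Theorem 2 and Corollary 2 hold under either count, and Proposition 1 addresses the count of [1]. Second, its attack flags may also switch off the reverse of a jammed link. Theorem 2 allows this. We apply the lower bounds to [1] only on digraphs without opposite links, where the question does not arise.

### C. Main Objective

Fix the graph, the weight rule, $\varepsilon$ and $\iota$. A real number $\lambda$ is a *guaranteed rate* for $(T_f,T_a)$ if there is $k^*$ such that, whenever $\kappa,\gamma\ge k^*$,
$$V(t)\le\varsigma e^{-\lambda(t-t_0)}V(t_0),\qquad t\ge t_0.\tag{5}$$
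This must hold for all games satisfying Assumption 2, all initial states, and all attacks satisfying (3) and (4). The constant $\varsigma$ may depend on $N_0,T_0$, but $k^*$ may not.

**Problem 1:** Find the supremum $\eta^*(T_f,T_a)$ of the guaranteed rates, and decide when it is positive.

### D. Motivating Example

Consider scalar actions and the costs
$$J_1=\tfrac\varepsilon2x_1^2+bx_1x_2,\qquad J_2=\tfrac\varepsilon2x_2^2-bx_1x_2,\qquad J_i=\tfrac\varepsilon2x_i^2\quad(i\ge3).\tag{6}$$
This game satisfies Assumption 2. Estimates of the coordinates $i\ge3$ stay zero if they start at zero, so we may regard each $\mathbf x^i$ as a point of $\mathbb R^2$. There, $-F=-\varepsilon I+bQ$.

Lemma 5 below justifies the following description of the high-gain limit. A quiet interval of length $t$ averages the estimates and multiplies the result by $e^{-\varepsilon t/N}R(bt/N)$.

Now *isolate* player 1, that is, jam exactly the links entering it. By strong connectivity, $\{1\}$ is the only closed class. All players therefore copy $\mathbf x^1$, which is multiplied by
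$$K(t)=\begin{bmatrix}z&-\beta(1-z)\\0&1\end{bmatrix},\qquad z=e^{-\varepsilon t}.\tag{7}$$
Isolating player 2 makes all players copy $\mathbf x^2$, multiplied by $QK(t)Q^{-1}$.

No eigenvalue of $K(t)$ exceeds one, but its norm does. Since the error rotates during quiet time, the attacker can wait until it points in the most amplified direction.

## IV. Limits of Attack-Resilient NE Seeking

Assumptions 1 and 2 are in force throughout. Define
$$g(t)=\operatorname{arsinh}\Big(q\sinh\frac{\varepsilon t}2\Big)-\frac{\varepsilon t}2,\tag{8}$$
$$\eta(T_f,T_a)=\frac1{T_f}\Big(\frac{\varepsilon s}N-g(\tau)\Big).\tag{9}$$

Consider all closed classes $S$ that arise from nonempty jammed sets. Let $r$ be the largest ratio $\omega_i^S/\omega_j^S$ with $i,j\in S$. Let $p$ be the largest entry of those $\omega^S$ that are not uniform on $S$, with $p=0$ if there are none. The *weight condition* is
$$p\,\iota\le(\iota-\varepsilon)e^{-\varepsilon\tau}.\tag{10}$$

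**Remark 2:** Rebalancing gives $p=0$ on every digraph. On a directed cycle, any attack leaves only singleton closed classes, so $p=0$ for every rule. With unit weights, a node $i$ of a closed class with at least two nodes has in-degree $d\ge1$ and satisfies $d\,\omega_i^S\le1-\omega_i^S$. Hence $p\le1/2$, and (10) holds on every digraph when $\varepsilon\tau\le\ln(2-2/q)$.

### A. Amplification by a Single Attack

**Lemma 2:** If $D=\sum_id_iP_i$ with $0\le d_-\le d_i\le d_+$, then
$$-\langle\theta,DF(\theta)\rangle\le\Big(\frac{d_+-d_-}2\,\iota-\frac{d_++d_-}2\,\varepsilon\Big)\|\theta\|^2.\tag{11}$$
Consequently, for any nonnegative weights in (1),
$$V(t)\le e^{\nu(t-t_0)}V(t_0).\tag{12}$$

*Proof:* Write $D=\frac{d_++d_-}2I+E$ with $\|E\|\le\frac{d_+-d_-}2$, and apply Assumption 2 to obtain (11). At an index $i$ attaining $V$, we have $\langle\mathbf x^i,\mathbf x^j-\mathbf x^i\rangle\le0$ for all $j$. Taking $D=P_i$ in (11) gives $\dot V\le\nu V$ almost everywhere. ∎

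**Lemma 3:** The function $g$ has the following properties.

1. $\|K(t)\|=e^{g(t)}$, and
$$e^{g(t)}-ze^{-g(t)}=q(1-z).\tag{13}$$
2. $g$ is increasing and concave, with $g(0)=0$ and $g(\infty)=\ln q$.
3. Let $\ell$ be the tangent line of $g$ at $\tau$. If (10) holds, then $\operatorname{arsinh}(p\iota t/2)\le\ell(t)$ for all $t\ge0$.

*Proof:* The singular values $\sigma_1\ge\sigma_2$ of $K(t)$ satisfy $\sigma_1\sigma_2=z$ and $\sigma_1^2+\sigma_2^2=1+z^2+\beta^2(1-z)^2$. Thus $\sigma_1-z/\sigma_1=q(1-z)$. Multiplying by $e^{\varepsilon t/2}$ gives $\sinh(\ln\sigma_1+\varepsilon t/2)=q\sinh(\varepsilon t/2)$, which proves 1).

Part 2) follows from (13) and
$$g'(t)=\frac\varepsilon2\left(\sqrt{1+\frac{q^2-1}{1+q^2\sinh^2(\varepsilon t/2)}}-1\right).$$

For 3), rewrite (13) as $2\sinh g=(1-z)(q-e^{-g})$. On $[0,\tau]$,
$$(2\sinh g)'\ge\varepsilon z(q-1)\ge p\iota ,$$
so $2\sinh\ell(t)\ge2\sinh g(t)\ge p\iota t$ there. For $t\ge\tau$, the derivative of $2\sinh\ell$ increases from the value $(2\sinh g)'(\tau)\ge p\iota$. Hence the inequality persists. ∎

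At high gain, a closed class $S$ follows the *reduced flow*
$$\dot\theta=-\sum_{i\in S}\omega_i^SP_iF(\theta).\tag{14}$$
The next lemma bounds this flow for all games, linear or not. When $\omega^S$ is uniform, it says that nothing is worse than the example (7).

**Lemma 4:** Let $\omega_-$ and $\omega_+$ be the smallest and largest entries of $\omega^S$ on $S$. Every solution of (14) satisfies
$$\|\theta(t)\|\le\sqrt{\omega_+/\omega_-}\;e^{g(t)}\|\theta(0)\|,\tag{15}$$
$$\|\theta(t)\|\le e^{\operatorname{arsinh}(\omega_+\iota t/2)}\|\theta(0)\|.\tag{16}$$

*Proof:* Let $P=\sum_{i\in S}P_i$. On the range of $P$, define $\|y\|_*^2=\sum_{i\in S}\|P_iy\|^2/\omega^S_i$. Then $\sqrt{\omega_-}\|y\|_*\le\|y\|\le\sqrt{\omega_+}\|y\|_*$.

**Step i):** Write $\theta=y+f$, where $y=P\theta$ and $f=(I-P)\theta$. The part $f$ is constant. From $\langle f,F(f)\rangle\ge\varepsilon\|f\|^2$ we get $\|(I-P)F(f)\|\ge\varepsilon\|f\|$. Together with $\|F(f)\|\le\iota\|f\|$, this gives $\|PF(f)\|\le b\|f\|$. Strong monotonicity between $\theta$ and $f$ then yields
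$$\langle y,F(\theta)\rangle\ge\varepsilon\|y\|^2-b\|y\|\|f\|.$$

Put $\xi=\sqrt{\omega_-}\|y\|_*$. Then $\xi\le\|y\|\le\sqrt{\omega_+/\omega_-}\,\xi$, and in particular $\omega_-\|y\|\le\xi$. Therefore
$$\xi\dot\xi=-\omega_-\langle y,F(\theta)\rangle\le\xi\max\{b\|f\|-\varepsilon\xi,\,0\}.$$
By comparison,
$$\xi(t)\le\max\{\xi(0),\;z\xi(0)+\beta(1-z)\|f\|\}.$$
By Lemma 3, the vector $(\xi(t),\|f\|)$ has norm at most $e^{g(t)}\|\theta(0)\|$. This proves (15).

**Step ii):** We may assume $\theta(t)\ne\theta(0)$. Let $o$ be the point nearest the origin on the line through $\theta(0)$ and $\theta(t)$. Write $\theta(0)=o+c_0u$ and $\theta(t)=o+c_1u$, where $u\perp o$ is a unit vector in the range of $P$.

The difference $\theta-o$ stays in the range of $P$ along the whole trajectory. Monotonicity gives
$$\tfrac12\tfrac{d}{dt}\|\theta-o\|_*^2=-\langle\theta-o,F(\theta)\rangle\le-\langle\theta-o,F(o)\rangle\le\sqrt{\omega_+}\,\iota\|o\|\,\|\theta-o\|_*.$$
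Integrating and using $\|u\|_*\ge1/\sqrt{\omega_+}$, we get $|c_1|\le|c_0|+a\|o\|$ with $a=\omega_+\iota t$. The matrix $\begin{bmatrix}1&a\\0&1\end{bmatrix}$ has norm $e^{\operatorname{arsinh}(a/2)}$. Applying it to $(|c_0|,\|o\|)$ proves (16). ∎

The passage from (1) to (14) is a singular perturbation argument, as in [2]. We need it uniformly over games and for disconnected graphs.

**Lemma 5:** Let $\Psi$ be constant on $[0,t)$, where $t\le H$, and let $k\in\{\kappa,\gamma\}$ be the active gain. For each closed class $S$, let $\theta^S$ solve (14) from $\sum_j\omega^S_j\mathbf x^j(0)$. Then
$$\Big\|\mathbf x^i(t)-\sum_Sc_{iS}\theta^S(t)\Big\|\le C\big(e^{-ckt}+1/k\big)V(0),\tag{17}$$
where $C,c>0$ depend only on $A$, the weight rule, $\iota$ and $H$.

*Proof:* Let $kM$ be the active Laplacian, and put $\bar{\mathbf x}^S=\sum_j\omega_j^S\mathbf x^j$. By (12), the gradient terms in (1) have norm at most $\iota e^{\nu H}V(0)$. By Lemma 1, $(I-\Pi)e^{-kMt}=e^{-kMt}-\Pi$ has norm $O(e^{-ckt})$. Variation of constants therefore gives (17) with $\bar{\mathbf x}^S$ in place of $\theta^S$. For $j\in S$, this bounds $\mathbf x^j-\bar{\mathbf x}^S$.

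Since $(\omega^S)^TM=0$, we have $\dot{\bar{\mathbf x}}^S=-\sum_j\omega_j^SP_jF(\mathbf x^j)$. Hence $\bar{\mathbf x}^S$ solves (14) up to a perturbation whose norm has integral $O(V(0)/k)$. Gronwall's inequality gives $\|\bar{\mathbf x}^S-\theta^S\|=O(V(0)/k)$. The constants are uniform because there are finitely many sets $\Psi$. ∎

### B. Stability Analysis with an Exponential Convergence Rate

**Theorem 1:** Put $\vartheta=0$ if (10) holds, and $\vartheta=\frac12\ln r$ otherwise. For algorithm (1)–(2) and all $T_f>0$, $T_a>1$, every
$$\lambda<\eta(T_f,T_a)-\vartheta/T_f$$
is a guaranteed rate.

*Proof:* The proof has three steps. Write the tangent line of $g$ at $\tau$ as $\ell(t)=\ell_0+\ell_1t$. By Lemma 3, $\ell_0,\ell_1\ge0$ and $g\le\ell$.

**Step i): reduced flows.** In quiet time there is one closed class, with $\omega=1_N/N$. Its reduced flow multiplies the norm by at most $\Gamma(t)=e^{-\varepsilon t/N}$.

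Under attack, every reduced flow multiplies the norm by at most $\Gamma(t)=e^{\ell(t)+\vartheta}$. If (10) fails, this follows from (15). If (10) holds, use (15) for uniform classes, and use (16) with part 3) of Lemma 3 for the others.

**Step ii): finite gains.** Fix $H,\delta>0$. We claim that, for large gains, every interval of length $t\le H$ with constant $\Psi$ multiplies $V$ by at most $e^\delta\Gamma(t)$. In both modes, $\Gamma(t)\ge e^{-\varepsilon t/N}$. For $t\le k^{-1/2}$, the claim therefore follows from (12). For $t>k^{-1/2}$, it follows from (17), whose right side is then at most $C(e^{-c\sqrt k}+1/k)V(0)$.

**Step iii): frequency and duration.** An interval $[t_0,t_0+T)$ meets $N_a$ attacks and at most $N_a+1$ maximal quiet intervals. Cut these into as few pieces of length at most $H$ as possible. There are at most $N_a+T/H$ attacked pieces, and at most $2N_a+1+T/H$ pieces in all. Thus $V(t_0+T)\le e^BV(t_0)$, where
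$$B=-\frac\varepsilon NT+\Big(\frac\varepsilon N+\ell_1\Big)|\Xi_a|+(\ell_0+\vartheta)\Big(N_a+\frac TH\Big)+\delta\Big(2N_a+1+\frac TH\Big).$$
Insert (3) and (4), and use $\ell_0/T_f+\ell_1/T_a=g(\tau)/T_f$. This bounds $B$ by a constant plus
$$\Big[-\eta+\frac\vartheta{T_f}+\frac{\ell_0+\vartheta+\delta}H+\frac{2\delta}{T_f}\Big]T.$$
Taking $H$ large and $\delta$ small proves (5). Neither choice depends on $N_0$ or $T_0$. ∎

**Remark 3:** The constants in [1, Theorem 1] satisfy $\lambda_a\le2\varepsilon/N$ and $\lambda_b\ge2\iota$, by the diagonal entries of its matrices $Q_a$ and $Q_b$. Its duration condition therefore implies $T_a>1+\lambda_b/\lambda_a\ge1+Nq$. In contrast, since $g<\ln q$, Theorem 1 tolerates any $T_a>1$ once $s\ge(N/\varepsilon)\ln(q\sqrt r)$. This improvement uses a large gain during attacks as well.

The next result needs neither a large gain during attacks nor a frequency bound. The attacker may switch faster than the consensus dynamics, so Lemma 5 is unavailable.

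**Theorem 2:** In (1), let $w_{ij}=\kappa a_{ij}$ at quiet times and $0\le w_{ij}\le\kappa a_{ij}$ at attacked times. Put $\Lambda=(\iota+\varepsilon)/2-\varepsilon/N$. For every $\lambda<\varepsilon/N-\Lambda/T_a$ there is $k^*$, independent of $T_0$, such that (5) holds for all $\kappa\ge k^*$ and all attacks satisfying (4). In particular, convergence is exponential for large $\kappa$ if
$$T_a>N(q+1)/2-1.\tag{18}$$

*Proof:* Fix a small $\delta>0$ and put $h=\delta^2$. Define
$$\Omega=\max_{i,j}\|\mathbf x^i-\mathbf x^j\|,\qquad U=V+\delta\Omega ,$$
so that $V\le U\le3V$. Below, $C$ denotes constants depending only on $N,\varepsilon,\iota$.

Consider a window $[t,t+h]$ with attacked fraction $\rho$, and put $\mu=-\varepsilon/N+\Lambda\rho$. We show that, for all large $\kappa$,
$$U(t+h)\le(1+h\mu+C\delta h)\,U(t).\tag{19}$$
Let $L(\cdot)$ be the Laplacian of the weights $w_{ij}(\cdot)$, and let $\Phi$ be the stochastic transition matrix of $\dot y=-Ly$. For $t'$ in the window,
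$$\mathbf x^i(t')=\sum_j\Phi_{ij}(t',t)\mathbf x^j(t)-\int_t^{t'}\sum_j\Phi_{ij}(t',\sigma)P_jF(\mathbf x^j(\sigma))\,d\sigma.\tag{20}$$
By (12), the integral has norm at most $ChV(t)$.

**Step i): windows with $\rho>1-\delta$.** Equations (12) and (20) give $V(t+h)\le e^{\nu h}V(t)$ and $\Omega(t+h)\le\Omega(t)+ChV(t)$. Since $N\ge2$, we have $\nu\le\Lambda-\varepsilon/N\le\mu+\Lambda\delta$. This proves (19) for such windows. From now on, let $\rho\le1-\delta$.

**Step ii): contraction of the disagreement.** This is the usual diameter argument for consensus [13]. Assume $\kappa h\ge1$ and split the window into $m=\lceil\kappa h\rceil$ equal parts. Their length lies in $[1/(2\kappa),1/\kappa]$, and at least $\delta m/2$ of them have quiet fraction at least $\delta/2$.

Let $\bar a$ be the largest row sum of $A$. The matrix $\kappa\bar aI-L$ is always entrywise nonnegative, and it dominates $\kappa A$ at quiet times. The transition matrix over each such part therefore dominates $e^{-\bar a}e^{\delta A/4}$. By strong connectivity, the smallest entry $c_\delta$ of this last matrix is positive, and it does not depend on $\kappa$.

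The transition matrices of these parts multiply diameters by at most $1-c_\delta$, and the others do not increase them. For large $\kappa$, (20) gives
$$\Omega(t+h)\le\tfrac12\Omega(t)+ChV(t).\tag{21}$$

**Step iii): imbalance of influence.** Fix $i$ and put $\phi_j(\sigma)=\Phi_{ij}(t+h,\sigma)$. Let $d_j$ be $h^{-1}$ times the integral of $\phi_j$ over the window. Let $\alpha_j$ be $h^{-1}$ times its integral over the attacked part. Then $\sum_jd_j=1$ and $\sum_j\alpha_j=\rho$. With $d_+=\max_jd_j$ and $d_-=\min_jd_j$, we claim that for large $\kappa$,
$$d_+-d_-\le\rho+\delta.\tag{22}$$

Since $\dot\phi^T=\phi^TL$, every nonempty proper node set $Y$ satisfies
$$\frac d{d\sigma}\sum_{u\in Y}\phi_u=\sum_{u\in Y,\,v\notin Y}(\phi_uw_{uv}-\phi_vw_{vu}).$$
The integral of the left side over the window is at most one. By Assumption 1, the nominal weights across this cut have the same total in both directions. That total is at least the smallest positive weight $a_{\min}$. Use $w_{uv}=\kappa a_{uv}$ at quiet times and $w_{vu}\le\kappa a_{vu}$ at all times. Integration gives
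$$\min_{u\in Y}(d_u-\alpha_u)\le\max_{v\notin Y}d_v+\zeta,\qquad\zeta=\frac1{\kappa ha_{\min}}.$$
For $y\in[d_-,d_+)$, take $Y=\{u:d_u>y\}$. Then some $u$ satisfies $d_u-\alpha_u-\zeta\le y<d_u$. So the intervals $[d_u-\alpha_u-\zeta,d_u)$ cover $[d_-,d_+)$. Their total length is $\rho+N\zeta$, which proves (22) once $N\zeta\le\delta$.

**Step iv): conclusion.** Put $D=\sum_jd_jP_j$. Since $1\le Nd_+-(d_+-d_-)$, the coefficient in (11) is at most
$$-\varepsilon/N+\Lambda(d_+-d_-)\le\mu+\Lambda\delta.$$
Let $\theta=\sum_j\phi_j(t)\mathbf x^j(t)$, so that $\|\theta\|\le V(t)$. By (20), $\|\mathbf x^j(\sigma)-\theta\|\le\Omega(t)+ChV(t)$ throughout the window. Hence $\mathbf x^i(t+h)$ differs from $\theta-hDF(\theta)$ by at most $\iota h\Omega(t)+Ch^2V(t)$. Expanding $\|\theta-hDF(\theta)\|^2$ and maximizing over $i$ gives
$$V(t+h)\le(1+h\mu+C\delta h)V(t)+\iota h\Omega(t).$$
Add $\delta$ times (21). The coefficient of $\delta\Omega(t)$ is $\iota\delta+1/2$, which is at most $1+h\mu$ for small $\delta$. This proves (19).

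Finally, multiply (19) over consecutive windows, use (12) on the last incomplete window, and insert (4). This gives (5) with rate $\varepsilon/N-\Lambda/T_a-C\delta$. ∎

### C. Matching Attacks

Put $\Delta=\pi N/(2b)$. This is the quiet time needed for a quarter turn in the motivating example.

**Theorem 3:** Let $s\ge\Delta$ and consider the game (6). There are an initial state and an open-loop attack, with launch times $t_k\in[kT_f,kT_f+\Delta)$, such that the following hold.

1. The attack satisfies (3) and (4) with $N_0=2$ and $T_0=2\tau$.
2. For every weight rule and every $\lambda>\eta(T_f,T_a)$, if $\kappa,\gamma$ are sufficiently large, the action profile satisfies
$$\liminf_{k\to\infty}\frac1{t_k}\ln\|x(t_k)-x^*\|\ge-\lambda.$$

Hence $\eta^*\le\eta$, and the actions are unbounded for all large gains if $\eta<0$.

*Proof:* **Step i): the schedule.** Let $K=K(\tau)$, with singular values $\sigma_1=e^{g(\tau)}>\sigma_2>0$. Since $\det K>0$, there are a unit vector $v$ and an angle $\varphi$ with
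$$Kv=\sigma_1R(\varphi)v,\qquad KQv=\sigma_2R(\varphi)Qv.$$
Put $v_m=Q^mv$ and $K_m=Q^mKQ^{-m}$. Since $Q^2=-I$, the matrix $K_m$ describes the isolation of player 1 for even $m$, and of player 2 for odd $m$. Moreover,
$$K_mv_m=\sigma_1R(\varphi)v_m,\qquad K_mv_{m+1}=\sigma_2R(\varphi)v_{m+1}.\tag{23}$$

Start with $t_0=0$ and $m_0=0$. On $[t_k,t_k+\tau)$, isolate player 1 if $m_k$ is even and player 2 otherwise. Then leave the network quiet for a time $s_k=t_{k+1}-t_k-\tau$. Here $t_{k+1}$ is the unique point of $[(k+1)T_f,(k+1)T_f+\Delta)$ for which
$$m_{k+1}=m_k+\frac2\pi\Big(\varphi+\frac{bs_k}N\Big)$$
is an integer.

We have $0\le s-\Delta<s_k<s+\Delta$, so the $s_k$ are positive. They are congruent modulo $\Delta$, and hence take finitely many values. Each period $[kT_f,(k+1)T_f)$ contains exactly one attack, of length $\tau$. An interval of length $T$ meets at most $2+T/T_f$ periods, which proves 1).

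**Step ii): one cycle.** Fix $0<\delta<\min\{1/2,\,1-\sigma_2/\sigma_1\}$, and set $\mathbf x^i(0)=v$ for all $i$. We show by induction that, for large gains,
$$\mathbf x^i(t_k)=c_k(v_{m_k}+\mathbf e_k^i),\qquad\|\mathbf e_k^i\|\le\delta,\tag{24}$$
where $c_0=1$ and $c_{k+1}\ge(1-\delta)\sigma_1e^{-\varepsilon s_k/N}c_k$.

Let $j$ be the player isolated in cycle $k$. By Lemma 5, as the gains grow, the linear map from time $t_k$ to time $t_{k+1}$ tends to the map that assigns to every player the vector
$$e^{-\varepsilon s_k/N}R(bs_k/N)K_{m_k}\mathbf x^j(t_k).$$
Only finitely many such maps occur, so the convergence is uniform in $k$.

Write $\mathbf e^j_k=e_1v_{m_k}+e_2v_{m_k+1}$. By (23), the vector above equals
$$c_{k+1}\Big(v_{m_{k+1}}+\frac{\sigma_2e_2}{\sigma_1(1+e_1)}v_{m_{k+1}+1}\Big),\qquad c_{k+1}=(1+e_1)\sigma_1e^{-\varepsilon s_k/N}c_k.$$
Its relative error is at most $\sigma_2\delta/(\sigma_1(1-\delta))$, which is strictly below $\delta$. The ratio $c_k/c_{k+1}$ is bounded uniformly in $k$. For large gains, the remaining margin therefore absorbs the difference between the actual map and its limit. This completes the induction.

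**Step iii): the rate.** Since $\sum_{j<k}s_j=t_k-k\tau\le ks+\Delta$,
$$\ln c_k\ge k\big(\ln(1-\delta)-\eta T_f\big)-\varepsilon\Delta/N.$$
By (24), the action profile has norm at least $(1-2\delta)c_k$. Also $t_k/k\to T_f$. Choosing $\delta$ small proves 2). Finally, $\|x\|\le\sqrt N\,V$, so $\eta^*\le\eta$. ∎

**Remark 4:** When $\eta<0$, the attacker need not know the state. The closed loop is linear, so the initial states with bounded trajectories form a subspace. By Theorem 3, this subspace is proper.

Theorems 1 and 3 together solve Problem 1 in the following range.

**Corollary 1:** If (10) holds and $s\ge\Delta$, then $\eta^*=\eta$. This rate is positive exactly when
$$\varepsilon\sinh(\varepsilon\tau/2+\varepsilon s/N)>\iota\sinh(\varepsilon\tau/2).\tag{25}$$

Put $\chi=\varepsilon s/N$. If $\chi\ge\ln q$, then $\eta>0$ for every $\tau$. Otherwise, by (13), $\eta$ is positive below and negative above the critical attack length
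$$\tau^*(s)=\frac1\varepsilon\ln\frac{q-e^{-\chi}}{q-e^{\chi}}.\tag{26}$$

**Corollary 2:** Let $q\ge3$ and $1<T_a\le1+N(q-2)/2$. For every weight rule, some attack satisfying (4) causes divergence on the game (6) for all large gains. Thus, for the dropping rule with no frequency bound, the critical value of $T_a$ lies in
$$\big[\,N(q-2)/2+1,\;N(q+1)/2-1\,\big].$$

*Proof:* Take $s=\Delta$ and $\tau=s/(T_a-1)$. Then $\chi=\pi/(2\beta)$ and $\varepsilon\tau\ge2\chi/(q-2)$. For $q\ge3$, we have $e^\chi<1.75$ and $q\chi^2/6<0.16$. Since $\chi/\sinh\chi\ge1-\chi^2/6$,
$$(q-e^\chi)\frac\chi{\sinh\chi}\ge q-e^\chi-\frac{q\chi^2}6>q-2.$$
Using $\ln(1+y)\le y$ in (26), we get $\varepsilon\tau^*\le2\sinh\chi/(q-e^\chi)<\varepsilon\tau$. Hence $\eta<0$ and Theorem 3 applies. The upper end of the interval is (18). ∎

The benefit of a low frequency in Remark 3 depends on counting changes of target. If they are free, no frequency bound improves the order $Nq$. The construction uses the familiar instability of long alternating steps in bilinear games; see [14] for such alternating dynamics.

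**Proposition 1:** Let $q\ge8$ and $1<T_a\le1+Nq/4$. There are periodic attacks with arbitrarily long periods that satisfy (4), have one connected attacked interval per period, and cause divergence on the game (6) for all large gains.

*Proof:* Let $K=K(4/\iota)$. The matrix $Q^{-1}K$ has determinant $e^{-4/q}<1$ and trace $\sqrt{q^2-1}\,(1-e^{-4/q})$. The trace increases with $q$, and at $q=8$ it exceeds $3.1>e+1/e$. Hence $Q^{-1}K$ has a real eigenvalue $\mu>e$.

Isolate players 1 and 2 alternately, $m$ times each, for a time $4/\iota$ on each occasion. Then stay quiet for $s_m$, the least multiple of $2\pi N/b$ that is at least $8m(T_a-1)/\iota$. Repeating this pattern satisfies (4), and $\varepsilon s_m/N\le2m+2\pi/\beta$.

Since $QKQ^{-1}K=-(Q^{-1}K)^2$, the limiting period map acts on consensus states as $\pm e^{-\varepsilon s_m/N}(Q^{-1}K)^{2m}$. Its spectral radius is at least $(\mu/e)^{2m}e^{-2\pi/\beta}$, which exceeds one for all large $m$. For each such $m$, Lemma 5 and continuity of eigenvalues give instability for all large gains. ∎

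**Remark 5:** The lower bounds also restrict what can be proved for fixed gains. Multiplying the costs by $h$ and stretching the attack schedule by $1/h$ is equivalent to using the gains $\kappa/h$ and $\gamma/h$. This leaves $N$, $q$ and $T_a$ unchanged. For $\gamma=1$ and any $\kappa>0$, Corollary 2 and Proposition 1 therefore apply to a scaled game with small $h$. That game also meets the gain condition of [1]. Consequently, the frequency-free condition (18) for the algorithm of [1] has the best possible leading term among conditions that involve only $N$ and $q$.

## V. Numerical Example

Consider $N=5$ players on a directed cycle, with $\varepsilon=1$, $\iota=10$ and the dropping rule. The numbers below are evaluations of the formulas, not simulations. Here $\Delta\approx0.79$, and Corollary 1 gives the following high-gain limits.

| Mean quiet time $s$ | Critical attack length $\tau^*$ | Critical attacked fraction $1/T_a$ |
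|---|---|---|
| $1$ | $0.0448$ | $4.3\%$ |
| $5$ | $0.280$ | $5.3\%$ |
| $10$ | $1.33$ | $11.7\%$ |
| at least $5\ln10\approx11.51$ | none | every fraction below $100\%$ is tolerated |

With unit weights, the first two rows are exact on every strongly connected five-node digraph, because (10) holds for $\tau\le\ln1.8$.

For comparison, the conditions of [1] allow less than $2\%$ at any frequency. With no frequency bound, Theorem 2 guarantees convergence at $3.7\%$, while Theorem 3 with $s=\Delta$ gives divergence at $4.3\%$.

## VI. Conclusion

For high-gain consensus-based gradient play, the worst-case rate under DoS is (9) whenever the weight condition (10) holds and $s\ge\Delta$. It is attained on a quadratic game by isolating one player at well-chosen times. Without a frequency bound, the critical attacked fraction of the dropping rule is asymptotically $2\varepsilon/(N\iota)$.

Three questions remain open. For $s<\Delta$, the upper bound on the rate comes only from applying Theorem 3 with a larger $T_f$. For $s\ge\Delta$ without (10), the two bounds differ by $\ln r/(2T_f)$. Finally, we give no explicit gain threshold, and the exact tolerance at moderate gains is not determined.
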